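# A Short Proof of the Regret Bound for Collaborative UCB over a Social Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents on a graph who play a common stochastic bandit and see the actions and rewards of their neighbours. Kolla, Jagannathan and Gopalan bounded the total regret when every agent runs UCB1 on the samples it sees. We give a short proof of their theorem, with all its constants, from two elementary lemmas. The first rounds an agent's sample count to a multiple of the size of its neighbourhood and applies Markov's inequality. The second repeatedly deletes the neighbourhood of the agent that finishes exploring last. No coupling, maximal inequality, geometric peeling or auxiliary sampling process is needed. The bound obtained is explicit for every graph and slightly stronger than the original. The same argument yields the regret bounds for their Follow Your Leader policy.

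## I. Introduction

We study the collaborative Multi-Armed Bandit (MAB) model of Kolla, Jagannathan and Gopalan [1], [2]. Each of $m$ agents occupies a node of a graph $G$, plays one arm per round, and sees what its neighbours played and earned. Under the *UCB-Network* policy, each agent runs UCB1 [3] on all the samples it has seen. The main upper bound of [1], its Theorem 1, states that a sub-optimal arm with gap $\Delta_i$ then costs the network at most $8C_G\ln n/\Delta_i+O(m\Delta_i)$ in $n$ rounds. Here $C_G$ is defined by a combinatorial optimisation problem on $G$.

Two difficulties separate this theorem from the single agent case. First, an agent who watches $d$ nodes may hold up to $dt$ samples of an arm after $t$ rounds. The union bound of [3] over sample counts therefore loses a factor of $d$, whereas the theorem allows only a constant per agent. Second, neighbourhoods overlap, and different agents finish exploring at different times. We show that each difficulty can be settled in a few lines.

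### A. Our Contributions

We first prove Theorem 1 of [1] for every graph and horizon. The only result we quote is Hoeffding's lemma. The table compares the two proofs.

| Task | Proof in [1] | Present proof |
|---|---|---|
| Adaptively collected samples | A second probability space, a coupling lemma and a maximal inequality | One exponential moment at a fixed time |
| Removing the factor $d$ | Geometric peeling with a free parameter $\beta$, and an integral estimate | Rounding the count to a multiple of $d$, and $\sum t^{-2}$ |
| Adding up over the network | A modified system, a sampling procedure and an optimisation problem | One greedy pass over the nodes |

Our counting is done on the actual sample path. It therefore also covers neighbours who play an arm simultaneously, while the procedure in [1, Lemma 3] adds one play at a time.

Next, we deduce the bounds for the Follow Your Leader (FYL) policy [1, Theorems 5 and 6]. Thus all the upper bounds of [1] are covered. Its lower bounds are separate results, which we do not treat.

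### B. Related Work

The comparison of two indices in our proof is that of Auer, Cesa-Bianchi and Fischer [3]. The peeling analysis used in [1] goes back to Bubeck [5]. Tuning an exponential moment to a range of sample counts is a known device; see Garivier and Cappé [6], who use a geometric grid. Our Lemma 1 is a cruder, parameter-free form of this device. Its point is that the grid $d,2d,\dots,td$, which the network itself supplies, is already fine enough.

For networks, Celis and Salehi [7] bound the regret of one UCB agent in terms of the plays of its neighbours. Dubey and Pentland [8] and Madhushani, Dubey, Leonard and Pentland [9] treat more general communication models by partitioning the graph into cliques. The analysis in [9] combines an exponential moment with peeling. It gives the clique covering number, which can be much larger than the independence number $\alpha(G)$, and an additive term per agent that grows with the degree.

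In [9], a bound of order $\alpha(G)\sum_i \ln n/\Delta_i$ is credited to the journal version [2]. We therefore claim no novelty for the appearance of $\alpha(G)$; our contribution is the proof. Our comparisons and theorem numbers refer to the arXiv text [1].

Independence numbers also govern bandits with a feedback graph on the *arms* [10], [11]. The closest relative of our Lemma 2 is the layering argument of Lykouris, Tardos and Wali [11], which sorts individual plays into independent sets. We instead build a single independent set by the standard greedy deletion of neighbourhoods, run backwards in time.

*Organization.* Section II fixes the model. Sections III and IV state the results for the UCB-Network and FYL policies, and Section V concludes. The proofs are in Appendices A and B.

## II. System Model

There are $K\ge2$ arms. Arm $i$ has a reward distribution on $[0,1]$ with mean $\mu_i$. Let $*$ denote a fixed arm with the largest mean $\mu_*$, and put $\Delta_i=\mu_*-\mu_i$.

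The agents are the $m$ nodes of an undirected graph $G=(V,E)$. We write $\mathcal N(v)$ for $v$ together with its neighbours, and $\alpha(G)$ for the largest size of a set of pairwise non-adjacent nodes. In round $t$, each node $v$ plays an arm $a^v(t)$. Given the past and the arms played in that round, the $m$ rewards are independent draws from the corresponding distributions. Node $v$ then sees the arms and rewards of all nodes in $\mathcal N(v)$.

Let $T_i^v(t)$ count the plays of arm $i$ by $v$ in the first $t$ rounds, with $T_i^v(0)=0$. The expected regret of the network at a horizon $n\ge2$ is

$$\mathbb E[R^G(n)]=\sum_{i=1}^K\Delta_i\sum_{v\in V}\mathbb E[T_i^v(n)].\tag{1}$$

For $U\subseteq V$, put

$$m_i^U(t)=\sum_{u\in U}T_i^u(t),\qquad c_i^U(t)=\sqrt{\frac{2\ln t}{m_i^U(t)}},$$

and let $\hat\mu_i^U(t)$ be the average reward of these $m_i^U(t)$ plays. We abbreviate $m_i^{\mathcal N(v)}(t)$ to $m_i^v(t)$. For a sub-optimal arm $i$, let

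$$l_i=\frac{8\ln n}{\Delta_i^2}.$$

## III. The UCB-Network Policy

We say that a node *runs UCB on $U$* if it acts as follows.

- In each round $t\le K$, it plays arm $t$.
- For $t\ge K$, it plays in round $t+1$ an arm $j$ maximising $\hat\mu_j^U(t)+c_j^U(t)$, with ties broken arbitrarily.

Under the UCB-Network policy, each node $v$ runs UCB on $\mathcal N(v)$.

The parameter $C_G$ of [1, eq. (2)] is defined through schedules of plays of arm $i$, of any length. In such a schedule, a node stops playing once its neighbourhood has made at least $l_i$ plays, and the schedule ends when this holds at every node. The largest possible total number of plays is denoted by $C_Gl_i$.

Part (ii) of the following theorem is Theorem 1 of [1].

**Theorem 1.** *Suppose that $G$ follows the UCB-Network policy.*

*(i) The expected regret satisfies*

$$\mathbb E[R^G(n)]\le\sum_{i:\Delta_i>0}\left[\alpha(G)\frac{8\ln n}{\Delta_i}+\Big(\frac{\pi^2}{3}-1\Big)m\Delta_i\right].$$

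*(ii) Consequently, for every $\beta\in(1/4,1)$,*

$$\mathbb E[R^G(n)]\le\sum_{i:\Delta_i>0}\left[C_G\frac{8\ln n}{\Delta_i}+C_G\Delta_i\right]+m\,b_\beta\sum_{j=1}^K\Delta_j,$$

*where* $b_\beta=\dfrac{2}{4\beta-1}+\dfrac{2}{(4\beta-1)^2\ln(1/\beta)}$.

*Proof.* See Appendix A.

*Proof sketch.* Fix a sub-optimal arm $i$, and let $\tau_v$ be the last time at which $v$ has seen at most $l_i$ samples of it. The plays made by the nodes up to their own times $\tau_v$ total at most $\alpha(G)l_i$, by Lemma 2. Round $\tau_v+1$ adds at most one play for node $v$. The probability that $v$ plays arm $i$ in round $t+1$ with $t>\tau_v$ is at most $2/t^2$, by Lemma 1. Adding the three contributions gives (i), and (ii) is a comparison of constants.

*Interpretation of $C_G$.* The proof uses only that $C_G\ge\alpha(G)$. If the threshold $l_i$ is rounded up to an integer and plays are made one at a time, as in [1, Lemma 3], then in fact $C_G=\alpha(G)$. To see this, apply Lemma 2 to a schedule, with $\tau_v$ the time of the last play of $v$, or $0$ if there is none.

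### A. Application to typical networks

The four networks examined in [1] need no separate optimisation, since their independence numbers are immediate.

**Corollary 1.** *Theorem 1(i) holds with $\alpha(G)$ equal to $1$ for the fully connected network, $\lfloor m/2\rfloor$ for the circular network, $m-1$ for the star, and $m$ for the fully disconnected network.*

## IV. The Follow Your Leader (FYL) Policy

Let $D$ be a dominating set of $G$, so that each node outside $D$ has a neighbour in $D$. Partition $V$ into $|D|$ components, each consisting of a *leader* in $D$ and some of its neighbours, the *followers*. Under the FYL policy of [1], each leader runs UCB on its component. A follower plays a random arm in round 1, and afterwards copies the arm that its leader played in the preceding round.

**Theorem 2.** *Under the FYL policy,*

$$\mathbb E[R^G(n)]\le\sum_{i:\Delta_i>0}\left[|D|\frac{8\ln n}{\Delta_i}+(4m-|D|)\Delta_i\right].$$

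*Proof.* See Appendix B.

Theorem 6 of [1] has the same leading term, with $2m-1+mb_\beta$ in place of $4m-|D|$. It follows from Theorem 2, because $b_\beta>2$ by (4) below. Theorem 5 of [1] is the case of a star led by its centre.

## V. Concluding Remarks

The analysis of UCB-Network needs only two additions to that of UCB1: a rounding of the sample count, and a greedy pass over the graph. Neither lemma refers to the policy, so both can be used for other index rules. For any policy and any $l\geq 0$, the argument bounds the network's plays of an arm by $\alpha(G)l+m$, plus the plays made by nodes that have already seen more than $l$ samples of it.

## Appendix A

The proof of Theorem 1 uses one classical inequality and two lemmas. Both lemmas hold under any policy.

*Hoeffding's lemma* [4]. If $X\in[0,1]$ has mean $\mu$, then $\mathbb E[e^{\lambda(X-\mu)}]\le e^{\lambda^2/8}$ for all real $\lambda$.

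**Lemma 1.** *For every set $U$ of $d\ge1$ nodes, arm $j$, time $t\ge2$ and sign $\sigma\in\{-1,1\}$,*

$$\mathbb P\Big(m_j^U(t)\ge d\ \text{ and }\ \sigma\big(\hat\mu_j^U(t)-\mu_j\big)\ge c_j^U(t)\Big)\le\frac1{t^2}.$$

*Proof.* Write $N=m_j^U(t)$ and $c=c_j^U(t)$. Let $S$ be the sum of $\sigma(X-\mu_j)$ over the rewards $X$ of these $N$ plays. For a fixed real $x$, put

$$W(x)=\exp(4xS-2x^2N).$$

Each of the plays contributes a factor $\exp(4x\sigma(X-\mu_j)-2x^2)$ to $W(x)$. Given the past and the arms played in a round, the factors of that round are independent, and each has mean at most $1$ by Hoeffding's lemma. Conditioning round by round gives $\mathbb E[W(x)]\le1$.

Let $x_k=\sqrt{2\ln t/(kd)}$ for $k=1,\dots,t$. On the event in the lemma we have $d\le N\le td$. So $k=\lceil N/d\rceil$ lies in $\{1,\dots,t\}$ and satisfies $N\le kd\le2N$. Hence $c/2\le x_k\le c$. Since also $S\ge Nc$,

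$$\ln W(x_k)\ge2N\big(c^2-(c-x_k)^2\big)\ge\tfrac32Nc^2=3\ln t.$$

The event thus implies $W(x_1)+\dots+W(x_t)\ge t^3$. This sum has mean at most $t$, and Markov's inequality finishes the proof. ∎

**Lemma 2.** *Fix a sample path, an arm $i$ and a number $l\ge0$. If the times $(\tau_v)_{v\in V}$ satisfy $m_i^v(\tau_v)\le l$ for every $v$, then*

$$\sum_{v\in V}T_i^v(\tau_v)\le\alpha(G)\,l.$$

*Proof.* Choose a remaining node $v$ with the largest $\tau_v$, delete it together with its remaining neighbours, and repeat until no node is left. Every node $u$ deleted with $v$ has $\tau_u\le\tau_v$. So the nodes deleted in this step contribute at most

$$\sum_{u\in\mathcal N(v)}T_i^u(\tau_v)=m_i^v(\tau_v)\le l$$

to the sum. The chosen nodes are pairwise non-adjacent, so there are at most $\alpha(G)$ steps. ∎

*Proof of Theorem 1(i).* Fix a sub-optimal arm $i$, a node $v$ and a time $t$ with $K\le t<n$. Let $U=\mathcal N(v)$. By time $t$, every node of $U$ has played every arm, so $m_j^U(t)\ge|U|$ for all $j$. Omit $U$ and $t$ from the notation. By Lemma 1, outside an event of probability at most $2/t^2$, we have both $\hat\mu_i<\mu_i+c_i$ and $\mu_*<\hat\mu_*+c_*$. If moreover $m_i^U(t)>l_i$, then $2c_i\le\Delta_i$, and

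$$\hat\mu_i+c_i<\mu_i+2c_i\le\mu_*<\hat\mu_*+c_*,$$

so $v$ does not play arm $i$ next. Therefore

$$\mathbb P\big(a^v(t+1)=i,\ m_i^U(t)>l_i\big)\le\frac2{t^2}.\tag{2}$$

Let $\tau_v$ be the last $t\in\{0,\dots,n\}$ with $m_i^v(t)\le l_i$. Splitting the plays of $v$ into those before, in and after round $\tau_v+1$ gives

$$T_i^v(n)\le T_i^v(\tau_v)+1+\sum_{t=K}^{n-1}\mathbb I\big\{a^v(t+1)=i,\ m_i^v(t)>l_i\big\}.\tag{3}$$

The sum may start at $K$ because the initial play of arm $i$ is made when no sample of it exists. Sum (3) over $v$, take expectations, and use Lemma 2 and (2):

$$\sum_{v\in V}\mathbb E[T_i^v(n)]\le\alpha(G)l_i+m+m\sum_{t\ge2}\frac2{t^2}=\alpha(G)l_i+\Big(\frac{\pi^2}3-1\Big)m.$$

Substituting in (1) proves (i). ∎

*Proof of Theorem 1(ii).* It suffices to check that $C_G\ge\alpha(G)$ and $b_\beta\ge\pi^2/3-1$.

Let each node of a largest independent set play $\lceil l_i\rceil$ times, and let no other node play. A playing node sees only its own samples, so it obeys the stopping rule. Every other node has a playing neighbour, by maximality, and so reaches the threshold. The schedule is feasible, and hence $C_G\ge\alpha(G)$.

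The AM–GM inequality for the numbers $\frac{4\beta-1}2,\frac{4\beta-1}2,1$ gives $(4\beta-1)^2\le256\beta^3/27$. Also, $\beta^3\ln(1/\beta)\le1/(3e)$ and $4\beta-1<3$. Hence

$$b_\beta\ge\frac23+\frac{81e}{128}>2.38>\frac{\pi^2}3-1.\tag{4}$$

This proves (ii). ∎

## Appendix B

*Proof of Theorem 2.* Fix a sub-optimal arm $i$ and a component $U$ with $d$ nodes and leader $v$. Call a play of arm $i$ by $v$ in round $t+1\le n$ *late* if $t\ge K$ and $m_i^U(t)>l_i$.

The derivation of (2) used only that $v$ runs UCB on $U$, and that every node of $U$ has played every arm by time $t$. Under FYL, the latter holds for $t\ge K+1$. Allowing one play for $t=K$, the expected number of late plays is at most

$$1+\sum_{t\ge3}\frac2{t^2}<2.$$

So the late plays and their copies number at most $2d$ in expectation.

We claim that the other plays of arm $i$ in $U$ number at most $l_i+2d-1$. There are two cases.

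- Suppose that every play of arm $i$ by $v$ after round $K$ is late. Then the other plays are among the initial play of $v$, its $d-1$ copies, and the $d-1$ first-round plays of the followers. This gives at most $2d-1$.
- Otherwise, let $s+1\in\{K+1,\dots,n\}$ be the last round in which $v$ makes a play of arm $i$ that is not late. Then $m_i^U(s)\le l_i$. Thus at most $l_i$ of the other plays occur up to round $s$, at most $d$ in round $s+1$, at most $d-1$ in round $s+2$, and none afterwards.

Hence $\mathbb E[m_i^U(n)]\le l_i+4d-1$. Summing over the $|D|$ components gives $|D|\,l_i+4m-|D|$, and (1) completes the proof. ∎
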